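# Limits of Adaptive Submodular Maximization under Conditional Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive policy spends different amounts in different states of the world, and a budget must say how these amounts are aggregated. Parthasarathy (2020) bounds the expected cost separately in every state. Exact greedy selection then attains a $1-e^{-\alpha}$ fraction of the optimum for non-decreasing utilities with adaptive submodularity ratio $\alpha$. We determine how far this guarantee extends among *budget rules*: constraints that bound a family of nonnegatively weighted averages of the state-wise expected cost.

First, we show that an optimally stopped greedy policy attains $1-e^{-\alpha}$ under every *law-invariant* rule, meaning one that depends only on the distribution of the state-wise cost. The policy comes from a convex program whose dimension is polynomial in the number of items and scenarios. Our main result is the converse: under **every** other budget rule, attaining $1-e^{-\alpha}$ is NP-hard.

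Next, we quantify the loss. Let $\kappa$ be the largest factor by which taking a conditional expectation can increase the cost measured by the rule. Stopped greedy attains $1-e^{-\alpha/\kappa}$, and every constant factor above $\alpha/\kappa$ is NP-hard. Each bound is the exact threshold in natural cases. In particular, suppose that $\alpha=1$ and the budget is imposed on each of $q\ge2$ equally likely hidden groups of states. Unless P = NP, the best polynomial-time factor on explicitly listed scenarios is then $1/q-O(1/q^3)$. It is $1-1/e$ both for a single group and for per-state budgets.

## 1. Introduction

Many sequential selection problems have utilities with diminishing expected returns. Golovin and Krause (2011) formalized this property as adaptive submodularity, and Fujii and Sakaue (2019) relaxed it through the adaptive submodularity ratio $\alpha$. Parthasarathy (2020) studied such utilities under random item costs and the *stochastic fractional knapsack* constraint

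$$\mathbf E[C(\pi)\mid S=\phi]\le B\quad\text{for every realization }\phi\text{ of the item states.}\tag{$\mathcal F$}$$

That work proves a $1-e^{-\alpha\beta}$ guarantee for β-GREEDY, a policy whose greedy step is $\beta$-approximate. It interprets the conditioning in $(\mathcal F)$ as fairness: no state subsidizes another.

We ask which other forms of conditioning admit the same guarantee. Write $b_\pi(\omega)$ for the expected cost of policy $\pi$ in the state of the world $\omega$. Given a family $\mathcal W$ of nonnegative weight functions, we require $\mathbf E[w\,b_\pi]\le B$ for all $w\in\mathcal W$. Taking all probability densities gives $(\mathcal F)$. Other choices give the following rules.

**a) Average and tail budgets:** We bound the mean of $b_\pi$, or its conditional value at risk (CVaR), which is its mean over the most expensive $\delta$ fraction of states.

**b) Hidden groups:** We bound the expected cost within each of several groups of states. For example, a diagnostic procedure may have to be affordable on average for each underlying condition. The policy is not told the group.

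**c) Hidden capacity:** As in $(\mathcal F)$, each state has its own capacity, but the capacities range from $B$ to $KB$.

**d) Hidden price:** We bound the expected bill, where the price of a unit of cost depends on the state and varies by a factor of $K$.

Rules (a) and (b) relax $(\mathcal F)$, so β-GREEDY remains feasible for them. Its guarantee does not carry over. Take $s^2$ unit-cost items, $s\ge2$, and $B=s+1$. Every item reveals the same bit, which equals one with probability $1/s$. A set $A$ is worth $|A|$ if the bit is one, and $\min\{|A|,1\}$ otherwise. This utility is adaptive submodular and β-GREEDY earns $2$, while the optimum under the average budget is at least $s$.

### 1.1. Our Contributions

Our bounds depend on a constant $\kappa\in[1,\infty]$ of the rule, which measures how much a conditional expectation can increase the charge for a spending profile (Definition 3). Throughout, the prior is an explicit list of scenarios.

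**1) A Dichotomy for Budget Rules:** Under every law-invariant rule, a stopped greedy policy attains $1-e^{-\alpha}$, and any larger constant factor is NP-hard. Under every other rule, some constant factor strictly below $1-e^{-\alpha}$ is already NP-hard (Corollary 7). The hardness holds for each fixed rule, each $\alpha\in(0,1]$, and deterministic costs.

**Significance:** Under cardinality constraints, Feige (1998) proved NP-hardness beyond $1-1/e$, and Harshaw et al. (2019) proved an oracle lower bound at $1-e^{-\alpha}$ for weakly submodular functions. Our lower bounds fall below these barriers. They do so for convex constraints on expected costs, including relaxations of $(\mathcal F)$. Among budget rules, they identify exactly how far the guarantee of Parthasarathy (2020) extends.

**2) Nearly Matching Bounds for Every Rule:** The STOPPED-GREEDY policy attains $1-e^{-\alpha\beta/\kappa}$ (Theorem 5). Every constant factor above $\min\{\alpha/\kappa,\,1-e^{-\alpha}\}$ is NP-hard (Theorem 6). For $\beta=1$ and finite $\kappa$, the bounds are within a factor of $1.35$, and their ratio tends to one as $\alpha/\kappa\to0$. If $\kappa=\infty$, every constant factor is NP-hard.

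**Significance:** The guarantee for $(\mathcal F)$ is one case with $\kappa=1$. Esfandiari et al. (2021) compare greedy policies stopped at a gain threshold with policies of a given expected length, which is close to the average rule with unit costs and $\alpha=1$. Other work applies risk criteria to the utility (Zhou and Tokekar, 2018; Tang, 2021) or minimizes moments of the cost of complete coverage (Al-Thani et al., 2022). We know of no earlier bounds for general budget rules.

**3) Gradual Disclosure:** In our hard instances, an informed policy learns how much it should spend while it collects utility. News that more utility remains would ordinarily raise some marginal gain and violate adaptive submodularity. We release this news no faster than the policy uses up the remaining utility (Lemma 8). This turns any failure of law invariance, however small, into hardness below $1-e^{-\alpha}$.

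The construction also uses three known tools: a planted set among decoys, as in Nemhauser and Wolsey (1978); secret sharing (Shamir, 1979); and a set cover gap (Feige et al., 2004). Our positive result adapts the differential analysis of Parthasarathy (2020), with a feasibility argument like that of continuous greedy (Calinescu et al., 2011).

### 1.2. Applications

For the following rules with rational data, STOPPED-GREEDY is computed by a linear program of polynomial size. Here $\beta=1$, and $\gamma$ is the probability of the smallest of at least two groups. The last three rows are proved in Theorem 13.

| Rule | $\kappa$ | Attained | NP-hard above |
|---|---|---|---|
| Per-state, average, CVaR | $1$ | $1-e^{-\alpha}$ | $1-e^{-\alpha}$ |
| Hidden capacity | $K$ | $1-e^{-\alpha/K}$ | $1-e^{-\alpha/K}$ |
| Hidden price ($\alpha=1$, $K\ge2$) | $K$ | $1/K$ | $1/K$ |
| Hidden groups ($\alpha=1$) | $1/\gamma$ | $\gamma/(1+2\gamma^2)$ | $\gamma$ |

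For example, with ten equally likely groups the threshold lies between $0.098$ and $0.1$. The two middle rows show that the exact threshold is not a function of $\kappa$ alone. We do not determine it for every rule.

## 2. Preliminaries

**Adaptive Stochastic Optimization:** Let $\omega$ be uniform on $\Omega=[0,1)$. The *$N$-grid* divides $\Omega$ into $N$ equal half-open intervals. A *step function* is constant on the intervals of some grid. A *step partition* has cells that are unions of the intervals of some grid.

An instance has a ground set $E$, a capacity $B$, and a state-relation $S=S(\omega)$ that assigns a state to each item. The relation is constant on the intervals of some grid, called *scenarios*, and is given as a table. The utility $f(A)=F(A,S)$ can be evaluated in polynomial time. The costs $C(e)>0$ are independent of $\omega$ and of each other, and have means $c(e)$. Numerical inputs are rational.

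A policy $\pi$ may randomize, and it observes the state and cost of each item it selects. Let $A(\pi)$ be its final set, with utility $f(\pi)$ and cost $C(\pi)$. The decision to select $e$ is independent of $C(e)$, so the *spending profile* of $\pi$ is

$$b_\pi(\omega)\triangleq\mathbf E[C(\pi)\mid\omega]=\sum_e c(e)\Pr[e\in A(\pi)\mid\omega].$$

Fixing the coins and the cost vector turns $\pi$ into a deterministic policy that reacts only to states. Thus $\pi$ is a mixture of such policies, chosen independently of $\omega$.

**Adaptive Functions:** A *subrealization* $\varphi$ assigns states to a set $dom(\varphi)$ of items, such that $\Omega_\varphi\triangleq\{\varphi\subseteq S\}$ has positive probability. Let

$$\Delta(e\mid\varphi)\triangleq\mathbf E[f(dom(\varphi)\cup\{e\})-f(dom(\varphi))\mid\Omega_\varphi].$$

We always assume $\mathbf E[f(\emptyset)]=0$ and $\Delta\ge0$.

**Definition 1 (Golovin and Krause, 2011; Fujii and Sakaue, 2019)** *The function $f$ is adaptive submodular if $\Delta(e\mid\psi)\le\Delta(e\mid\varphi)$ whenever $\varphi\subseteq\psi$ and $e\notin dom(\psi)$. It has ratio $\alpha\in(0,1]$ if, for every $\varphi$ and $\pi$,*

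$$\alpha\,\mathbf E[f(dom(\varphi)\cup A(\pi))-f(dom(\varphi))\mid\Omega_\varphi]\le\sum_{e\notin dom(\varphi)}\Pr[e\in A(\pi)\mid\Omega_\varphi]\,\Delta(e\mid\varphi).\tag{1}$$

By linearity, it suffices to require (1) for deterministic policies that react only to states.

The expected utility of a policy is the expected sum of the marginals $\Delta$ at the moments of selection. This has two consequences.

First, (1) follows from the condition

$$\alpha\,\Delta(e\mid\psi)\le\Delta(e\mid\varphi)\qquad\text{for all }\varphi\subseteq\psi,\ e\notin dom(\psi).\tag{2}$$

To see this, run $\pi$ after observing $\varphi$ and bound each new marginal by (2).

Second,

$$A(\pi)\subseteq A(\pi')\text{ always}\quad\Longrightarrow\quad\mathbf E[f(\pi)]\le\mathbf E[f(\pi')].\tag{3}$$

Indeed, running $\pi$ and then $\pi'$ from its start produces $A(\pi')$, and the second stage adds nonnegative marginals.

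**Problem Formulation:**

**Definition 2** *A budget rule is a family $\mathcal W$ of nonnegative integrable functions on $\Omega$, normalized so that $\sup_{w\in\mathcal W}\mathbf E[w]=1$. For a nonnegative step function $b$, put $\|b\|\triangleq\sup_{w\in\mathcal W}\mathbf E[wb]$. The rule is law invariant if $\|b\|=\|b'\|$ whenever $b$ and $b'$ have the same distribution.*

The functional $\|\cdot\|$ is monotone, positively homogeneous, subadditive, and continuous under uniform convergence. When the weights are densities, it is a coherent risk measure (Artzner et al., 1999). For a fixed rule, our problem is

$$\mathrm{OPT}\triangleq\max_\pi\ \mathbf E[f(\pi)]\quad\text{subject to}\quad\|b_\pi\|\le B.\tag{$\mathcal R$}$$

We call a factor $\theta$ *NP-hard* if it is NP-hard to distinguish $\mathrm{OPT}\ge Y$ from $\mathrm{OPT}<\theta Y$, given an instance and $Y>0$.

**Definition 3** *Let*

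$$\kappa\triangleq\sup_{b,\mathcal G}\frac{\|\mathbf E[b\mid\mathcal G]\|}{\|b\|},$$

*where $b$ ranges over positive step functions and $\mathcal G$ over step partitions. Call $(b,\mathcal G)$ balanced if $\max_Gb-\min_Gb\le\mathbf E[b\mid G]$ for every cell $G$. Let $\kappa_0$ be the same supremum over balanced pairs.*

Clearly $1\le\kappa_0\le\kappa$. For finite $\kappa$, continuity extends $\|\mathbf E[b\mid\mathcal G]\|\le\kappa\|b\|$ to nonnegative $b$.

**Lemma 4** *The following are equivalent: the rule is law invariant; $\kappa=1$; $\kappa_0=1$.*

The first equivalence is a step-function version of a result of Cherny and Grigoriev (2007). Appendix A proves the lemma in full.

## 3. STOPPED-GREEDY Policy

Fix a deterministic greedy step. At $\varphi$, it returns an unselected item $e_\varphi$ whose density $\Delta(e\mid\varphi)/c(e)$ is at least $\beta$ times the maximum, where $\beta\in(0,1]$. Repeating this step until all items are selected defines a tree of subrealizations. It has at most $|E|$ internal nodes per scenario, and it reaches node $\varphi$ exactly on $\Omega_\varphi$. Write $c_\varphi=c(e_\varphi)$ and $\nu_\varphi=\Delta(e_\varphi\mid\varphi)/c_\varphi$.

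A *plan* $x$ assigns numbers $x_\varphi\in[0,1]$ to the internal nodes, non-increasing along every path from the root. Define

$$b_x\triangleq\sum_\varphi x_\varphi c_\varphi\mathbf 1_{\Omega_\varphi},\qquad V(x)\triangleq\sum_\varphi x_\varphi c_\varphi\nu_\varphi\Pr[\Omega_\varphi].$$

> **Algorithm 1** STOPPED-GREEDY policy
>
> 1. Find a plan $x$ that maximizes $V(x)$ subject to $\|b_x\|\le B$.
> 2. Draw $\xi$ uniformly from $[0,1)$ and set $\varphi\leftarrow\emptyset$.
> 3. While $dom(\varphi)\ne E$ and $\xi<x_\varphi$, select $e_\varphi$ and add its state to $\varphi$.

The policy has spending profile $b_x$ and expected utility $V(x)$. Step 1 is a convex program. For the rules in Section 1.2, it is a linear program of polynomial size. For CVaR, this uses $\|b\|=\min_z\{z+\mathbf E[(b-z)^+]/\delta\}$ (Rockafellar and Uryasev, 2000). For an arbitrary rule, the running time depends on how $\|\cdot\|$ can be evaluated.

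### 3.1. Analysis of STOPPED-GREEDY

**Theorem 5** *If $f$ has ratio $\alpha$, then STOPPED-GREEDY is feasible for $(\mathcal R)$ and has expected utility at least $(1-e^{-\alpha\beta/\kappa})\,\mathrm{OPT}$.*

**Proof outline:** We grow a feasible plan in continuous time. The particle in the analysis of Parthasarathy (2020) moves at a fixed speed. Here, its speed at a node is proportional to the optimal policy's expected spending conditional on that node.

**Complete proof:** Assume $\kappa<\infty$, since otherwise the bound is zero. Let $\pi^*$ be optimal, with profile $b^*$.

The *frontier* of a plan contains the first node on each path that is a leaf or has $x_\varphi<1$. The events $\Omega_\varphi$ of the frontier nodes form a step partition.

Start from $x(0)=0$. For $t\in[0,1]$, increase $x_\varphi$ at each internal frontier node at rate

$$\frac{\mathbf E[b^*\mid\Omega_\varphi]}{\kappa\,c_\varphi}.$$

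Then $x(t)$ is always a plan, and its frontier changes finitely many times. If $\mathcal G_t$ is the frontier partition, then $b_{x(t)}$ grows at rate at most $\mathbf E[b^*\mid\mathcal G_t]/\kappa$. Hence

$$\|b_{x(1)}\|\le\int_0^1\frac{\|\mathbf E[b^*\mid\mathcal G_t]\|}{\kappa}\,dt\le\|b^*\|\le B.$$

Fix a time $t$ at which the frontier does not change. Following the greedy tree up to the frontier has expected utility at most $V(x(t))$. Run $\pi^*$ afterwards. At a leaf, this adds nothing. At an internal frontier node $\varphi$, inequality (1) and the greedy choice bound the additional expected utility by

$$\frac1\alpha\sum_e\Pr[e\in A(\pi^*)\mid\Omega_\varphi]\,\frac{c(e)\nu_\varphi}{\beta}=\frac{\nu_\varphi\,\mathbf E[b^*\mid\Omega_\varphi]}{\alpha\beta}.$$

Averaging over the frontier and applying (3) gives

$$\mathrm{OPT}\le V(x(t))+\frac{\kappa}{\alpha\beta}\,\frac{d}{dt}V(x(t)).$$

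Thus $e^{\alpha\beta t/\kappa}(\mathrm{OPT}-V(x(t)))$ is non-increasing. Since $V(x(0))=0$, the feasible plan $x(1)$ attains the stated bound. ∎

## 4. Hard Instances

**Theorem 6** *Fix a budget rule and $\alpha\in(0,1]$. For utilities with ratio $\alpha$, every constant factor greater than*

$$\min\{\alpha/\kappa,\ 1-e^{-\alpha/\kappa_0}\}$$

*is NP-hard for $(\mathcal R)$, even with deterministic costs. For $\alpha=1$, the hard utilities are adaptive submodular.*

**Corollary 7** *Fix a budget rule and $\alpha\in(0,1]$. If the rule is law invariant, then STOPPED-GREEDY with $\beta=1$ attains $1-e^{-\alpha}$, and every larger constant factor is NP-hard. Otherwise, some constant factor smaller than $1-e^{-\alpha}$ is NP-hard.*

The corollary follows from Lemma 4 and Theorems 5 and 6.

**Proof outline:** We choose a spending profile $L$ for which the rule charges less than it does for $\mathbf E[L\mid\mathcal G]$. A few valuable items are hidden among many decoys. A policy that knows a small set cover can locate them cheaply, learn $L$ as it selects them, and stop after $L$ selections (Lemma 11). If no small cover exists, a policy almost never learns more about $L$ than the cell of $\mathcal G$. It must then spend without regard to $L$, and it collects only decoys (Lemma 12). Lemmas 8 and 10 ensure that the utility has ratio $\alpha$. The complete proof occupies Sections 4.1 and 4.2.

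### 4.1. Construction

We may assume that $\alpha$ is rational. A utility with a slightly larger ratio also has ratio $\alpha$, and the bounds are continuous in $\alpha$.

We treat two cases together. In **Case I**, fix $0<\lambda<\kappa$. In **Case II**, fix $0<\lambda<\kappa_0$.

**The witness:** Choose $b$ and $\mathcal G$ such that $\bar b=\mathbf E[b\mid\mathcal G]$ satisfies $\|\bar b\|>\lambda\|b\|$. In Case II, choose a balanced pair. We may take $b$ to have positive integer values: add a small constant, which makes balance strict, then approximate by rationals and scale.

Choose $w\in\mathcal W$ with $\mathbf E[w\bar b]>\lambda\|b\|$. Then choose a rational-valued function $\rho$, constant on each cell of $\mathcal G$, such that

$$0\le\rho\le\mathbf E[w\mid\mathcal G],\qquad\mathbf E[\rho\bar b]>\lambda\|b\|.$$

For an integer $m\ge2$, set

$$L=mb,\quad\bar L=m\bar b,\quad h=\max L,\quad v=\max\rho,\quad B=\lceil\|L\|\rceil+1,\quad Y=\mathbf E[\rho\bar L].$$

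As $m\to\infty$, the number $v$ stays fixed, $Y\to\infty$, and

$$\lim\frac{B+1}{Y}<\frac1\lambda.\tag{4}$$

**The disclosure schedule:** After selecting $i$ hidden items, a policy will know signals $Z_1,\dots,Z_i$. The quantity $R_i$ will measure the utility that remains.

**Lemma 8** *There are step functions $Z_1,\dots,Z_h$ with values in $\{0,\dots,h\}$ and rational-valued step functions $R_0,\dots,R_h$ with the following properties. Let $\mathcal G_i$ be the partition generated by $\mathcal G,Z_1,\dots,Z_i$. Then $R_i$ and the event $\{L\le i\}$ are $\mathcal G_i$-measurable, and:*

1. *$R_0\ge R_1\ge\dots\ge R_h\ge0$ pointwise.*
2. *The functions $d_i\triangleq R_i-\mathbf E[R_{i+1}\mid\mathcal G_i]$ satisfy $1=d_0\ge\dots\ge d_{h-1}\ge0$ pointwise.*
3. *$\mathbf E[R_0-R_L\mid\mathcal G]=\bar L$.*
4. *$R_0=h$ in Case I, and $R_0=\bar L$ in Case II.*

**Proof** In Case I, take $Z_i=L$ and $R_i=h-i$.

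In Case II, work within one cell $G$. Let $\ell$, $\mu$ and $\ell'$ be the minimum, mean and maximum of $L$ on $G$. Balance gives $\ell'\le\mu+\ell$.

Order the points of $G$ by increasing $L$, breaking ties by position. As a terminal segment of this order shrinks from $G$ to $G\cap\{L=\ell'\}$, the mean of $L$ on it rises continuously from $\mu$ to $\ell'$. Let $T_i$ be the largest terminal segment with mean $\min\{\mu+i,\ell'\}$. These sets are nested, with $T_0=G$. Each cut point is an endpoint of a level set or solves a nondegenerate rational linear equation. Hence each $T_i$ is a union of grid intervals.

Set $Z_i=0$ on $T_i$ and $Z_i=L$ on $G\setminus T_i$. Then $M_i\triangleq\mathbf E[L\mid\mathcal G_i]$ equals $\min\{\mu+i,\ell'\}$ on $T_i$ and equals $L$ elsewhere. We claim that

$$M_{i+1}\le M_i+1.\tag{5}$$

This is immediate on $T_{i+1}$ and outside $T_i$. On $T_i\setminus T_{i+1}$, we have $M_{i+1}=L$. By the ordering, this value is at most the mean of $L$ on $T_{i+1}$, which is at most $M_i+1$.

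Put $R_i=(M_i-i)^+$. Property 4 is immediate, and (5) gives property 1.

For $i<\ell$, we have $L>i$ throughout $G$. For $i\ge\ell$, we have $\mu+i\ge\ell'$, and therefore $M_i=L$. In both ranges, $\{L\le i\}$ is $\mathcal G_i$-measurable and

$$R_i=\mathbf E[(L-i)^+\mid\mathcal G_i].$$

Consequently $d_i=\mathbf 1_{\{L>i\}}$ and $R_L=0$, which give properties 2 and 3. ∎

In both cases, $m\le R_0\le h$.

**The covering problem:** Feige et al. (2004), building on Feige (1998), show the following for all fixed $D\ge1$ and $\delta>0$. Given a set system and an integer $k$, it is NP-hard to distinguish the case that $k$ sets cover the universe from the case that any $j\le Dk$ sets cover at most a $1-(1-1/k)^j+\delta$ fraction of it.

The case $k=1$ can be decided directly. For $k\ge2$, we have $(1-1/k)^{Dk}\ge4^{-D}$. Taking $\delta=4^{-D}/2$ gives the form we need.

**Lemma 9** *For every integer $D\ge1$, there is $\eta>0$ such that it is NP-hard to distinguish the following cases for a set system on a universe $U$ and an integer $k$.*

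- *YES: some $k$ sets cover $U$.*
- *NO: every collection of at most $Dk$ sets covers at most $(1-\eta)|U|$ elements.*

**The instance:** Set $D=h(B+1)$ and take $\eta$ from Lemma 9. Choose integers $n\ge D+h$ and $r\ge1$ such that

$$\frac{Dh}{n-D}+(1-\eta)^r\le\frac1{vh}.\tag{6}$$

Fix a prime $q>h$. Choose a *coarse grid* that refines $\mathcal G$ and on whose intervals all the step functions above are constant. Take it fine enough that the interval-wise average $\tilde w$ of $w$ satisfies

$$\mathbf E|w-\tilde w|\le\frac1{D+1}.\tag{7}$$

This is possible because $w$ is integrable. None of these choices depends on the set system.

Given a set system, create one *test* of cost $1/k$ for each set, and $n$ *main items* of cost $1$. Introduce the following independent, uniformly distributed auxiliary variables:

- *Keys* $u_1,\dots,u_r\in U$.
- *Shares* $z_1,\dots,z_r$ modulo $\binom nh$. Their sum indexes an $h$-element set $H$ of main items. Items in $H$ are *hidden*, and the other main items are *decoys*.
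- For each $1\le i\le h$, the $i-1$ nonconstant coefficients of a polynomial $P_i$ over $\mathbb F_q$ of degree at most $i-1$. Its constant term is $Z_i$.

Divide every coarse interval into equal scenarios, one for each value of the auxiliary variables. These variables are then independent of the coarse interval, and there are $O(|U|^r)$ scenarios.

The item states are as follows.

- The test for a set $Q$ shows $\{(j,z_j):u_j\in Q\}$.
- A decoy shows the cell of $\mathcal G$.
- The $a$-th hidden item, in a fixed ordering, shows the cell, the set $H$, and $P_1(a),\dots,P_h(a)$.

If $A$ contains $i$ hidden items and $t$ decoys, its utility is

$$f(A)=v\,\mathbf 1_{\{i+t>0\}}+\rho\left(R_0-\left(1-\frac\alpha{R_0}\right)^tR_i\right).\tag{8}$$

The complete state determines the cell, $H$, and all the signals. Thus (8) is a function of $(A,S)$. It vanishes on the empty set and lies in $[0,v+\rho h]$. The construction takes polynomial time.

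### 4.2. Analysis of the Construction

**Lemma 10** *The utility (8) has nonnegative marginals and satisfies (2).*

**Proof** Tests always have marginal zero, so consider a main item $e$.

Suppose that $\varphi$ contains $i$ hidden items and $t$ decoys, with $i+t>0$. Evaluations at $i$ distinct nonzero points determine $P_1,\dots,P_i$. For $j>i$, the corresponding evaluations of $P_j$ are uniform whatever its constant term. Hence, conditional on $\varphi$, the coarse interval is uniform within one cell of $\mathcal G_i$ and is independent of $H$.

Put $y=(1-\alpha/R_0)^t$. Conditional also on its type, $e$ has expected marginal

$$\rho\,y\,d_i\quad\text{if hidden},\qquad\alpha\rho\,y\,R_i/R_0\quad\text{if a decoy}.\tag{9}$$

Both quantities lie in $[0,\rho y]$. By Lemma 8, both are pointwise non-increasing in $i$ and $t$. Now let $\psi\supseteq\varphi$ with $e\notin dom(\psi)$.

- If $i\ge1$, the type of $e$ is already known at $\varphi$. Hence $\Delta(e\mid\psi)\le\Delta(e\mid\varphi)$.
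- If $i=0$ and $t\ge1$, then $\Delta(e\mid\varphi)$ is an average of $\rho y$ and $\alpha\rho y$. Since $\Delta(e\mid\psi)\le\rho y$, condition (2) holds.

Finally, suppose that $\varphi$ contains only tests. Their states are independent of the coarse interval, so $\Delta(e\mid\varphi)$ lies in $[v+\alpha\mathbf E\rho,\ v+\mathbf E\rho]$. At an extension containing only tests, the marginal lies in the same interval. At any other extension, it is at most $v$ by (9). Condition (2) holds in either case. ∎

**Lemma 11** *In the YES case, $\mathrm{OPT}\ge Y$.*

**Proof** Select the tests of a cover, at total cost $1$. They reveal all the shares, and hence $H$. Then select hidden items until exactly $L$ have been selected. This is a valid policy: $L\ge1$, and $i\ge1$ hidden items reveal the cell of $\mathcal G_i$, which determines whether $L\le i$.

The spending profile is $1+L$, and $\|1+L\|\le1+\|L\|\le B$. By Lemma 8, the expected utility is $v+\mathbf E[\rho(R_0-R_L)]=v+Y$. ∎

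**Lemma 12** *Let $\alpha'=\alpha m/(m-1)$. In the NO case,*

$$\mathrm{OPT}\le v+2+\begin{cases}\alpha'(B+1)&\text{in Case I},\\ Y\left(1-e^{-\alpha'(B+1)/Y}\right)&\text{in Case II}.\end{cases}$$

**Proof** Fix a feasible policy $\pi$. Say that it *unlocks* when it has selected a hidden item or has seen all $r$ shares. Define the *halted run* by stopping $\pi$ immediately after it unlocks or its cost becomes at least $D$.

Let $X$ be the cost of the halted run, and let $\mathcal U$ be the event that this run unlocks. Then $X\le\min\{C(\pi),D+1\}$. The run contains at most $D$ main items and at most $Dk$ tests.

*Step 1: unlocking is unlikely.* Condition on the coarse interval, the keys and the policy's coins. Before unlocking, some share is unseen. Given the history, $H$ is therefore uniform among the $h$-subsets of the unselected main items. Each main item selected is hidden with conditional probability at most $h/(n-D)$. So the halted run selects a hidden item with probability at most $Dh/(n-D)$.

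Next, fix all the randomness except the keys. List the elements of $U$ in the order in which the tests of the halted run first cover them, followed by the uncovered elements. Break ties by a fixed order. Map the key vector to the vector of its $r$ positions in this list.

This map is injective, because the positions allow us to replay the run. When a test is selected, the history determines the positions of all its elements, so we can tell which keys it contains. The states of main items do not depend on the keys. The replay thus recovers the list, and then the keys.

The map is therefore a bijection onto $\{1,\dots,|U|\}^r$, and the positions are independent and uniform. In the NO case, seeing every share requires every position to be at most $(1-\eta)|U|$. This has probability at most $(1-\eta)^r$. By (6),

$$\Pr[\mathcal U]\le\frac1{vh}.\tag{10}$$

*Step 2: the policy pays the average weight of its cell.* The halted run never acts on the state of a hidden item. Thus $X$ depends only on the cell of $\mathcal G$, the auxiliary variables and the coins. Given the cell, it is independent of the coarse interval. By (7) and feasibility,

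$$\mathbf E[\rho X]\le\mathbf E\big[\mathbf E[w\mid\mathcal G]\,X\big]=\mathbf E[\tilde wX]\le\mathbf E[wX]+1\le\mathbf E[w\,b_\pi]+1\le B+1.\tag{11}$$

*Step 3: bounding the utility.* If $\mathcal U$ fails and $X<D$, then the halted run is the whole run. It contains no hidden item and at most $X$ decoys. Since $R_0\ge m$,

$$-\ln\left(1-\frac\alpha{R_0}\right)\le\frac{\alpha}{R_0-1}\le\frac{\alpha'}{R_0}.$$

Using $f\le v+\rho h$ on the remaining outcomes, we always have

$$f(\pi)\le v+\rho R_0\left(1-e^{-\alpha'X/R_0}\right)+\rho h\left(\mathbf 1_{\mathcal U}+\frac XD\right).$$

By (10), (11) and the choice of $D$, the last term has expectation at most $2$.

In Case I, the middle term is at most $\alpha'\rho X$, and (11) completes the proof. In Case II, $R_0=\bar L$, and $\rho\bar L/Y$ is a probability density. Jensen's inequality under this density gives

$$\mathbf E\left[\rho\bar L\left(1-e^{-\alpha'X/\bar L}\right)\right]\le Y\left(1-e^{-\alpha'\mathbf E[\rho X]/Y}\right),$$

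and (11) again completes the proof. ∎

**Proof [Theorem 6]** Divide the bounds of Lemma 12 by $Y$ and let $m\to\infty$. By (4), their limits are less than $\alpha/\lambda$ in Case I and less than $1-e^{-\alpha/\lambda}$ in Case II.

Given a factor $\theta$ above the stated minimum, choose the appropriate case and a $\lambda$ for which the corresponding expression is below $\theta$. Then fix a sufficiently large $m$. YES instances have $\mathrm{OPT}\ge Y$ by Lemma 11, and NO instances have $\mathrm{OPT}<\theta Y$. Lemmas 9 and 10 finish the proof. ∎

## 5. Hidden Capacities, Prices and Groups

We now define rules (b)–(d) of the introduction formally. All data are rational.

- **Hidden capacity:** $\|b\|=\max(b/a)$, where $a$ is a step function with minimum $1$ and maximum $K>1$. The weights are $w/a$ for all densities $w$.
- **Hidden price:** $\|b\|=\mathbf E[wb]$, where $w$ is a positive step density with $\max w/\min w=K>1$.
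- **Hidden groups:** $\|b\|=\max_j\mathbf E[b\mid G_j]$, where $(G_j)$ is a step partition with at least two cells. Put $\gamma=\min_j\Pr[G_j]\le1/2$.

**Theorem 13** *Let $\beta=1$. For these rules, STOPPED-GREEDY runs in polynomial time, and the following hold.*

1. *For hidden capacity, $\kappa=\kappa_0=K$. The policy attains $1-e^{-\alpha/K}$, and every larger constant factor is NP-hard.*
2. *For hidden price, $\kappa=K$. For adaptive submodular utilities and $K\ge2$, the policy attains $1/K$, and every larger constant factor is NP-hard.*
3. *For hidden groups, $\kappa=1/\gamma$. For adaptive submodular utilities, the policy attains $\gamma/(1+2\gamma^2)$, and every constant factor above $\gamma$ is NP-hard.*

**Proof outline:** We compute the constants and apply Theorems 5 and 6. The guarantees in parts 2 and 3 use linear programming duality and one further lemma, proved in Appendix A.

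**Lemma 14** *Let $f$ be adaptive submodular, $\beta=1$ and $\Gamma>1$. Let $p,p'$ be nonnegative step functions with $p'\ge\max p$ and $p\le(1-1/\Gamma)p'$ pointwise. Then every policy $\pi$ satisfies*

$$\mathbf E[f(\pi)]\le\mathbf E[p'b_\pi]+\Gamma\max_x\big(V(x)-\mathbf E[p\,b_x]\big),$$

*where $x$ ranges over all plans.*

**Complete proof:** We first compute the constants.

*Hidden capacity.* We have $\|\mathbf E[b\mid\mathcal G]\|\le\max b\le K\|b\|$. Conversely, take $b=a$, so that $\|b\|=1$. Let one cell consist of $\{a=K\}$ and a short interval inside $\{a=1\}$. Partition the rest by the value of $a$. As the interval shrinks, the mean on this cell tends to $K$, so the pair is eventually balanced. Moreover, $\|\mathbf E[b\mid\mathcal G]\|$ is at least this mean. Thus $\kappa_0=\kappa=K$.

*Hidden price.* We have $\|\mathbf E[b\mid\mathcal G]\|\le(\max w)\mathbf E[b]\le K\|b\|$. Conversely, take $b=\mathbf 1_I$ for a short interval $I\subseteq\{w=\min w\}$, and let $I\cup\{w=\max w\}$ be a cell. The ratio tends to $K$ as $I$ shrinks.

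*Hidden groups.* We have $\|\mathbf E[b\mid\mathcal G]\|\le\mathbf E[b]/\gamma\le\|b\|/\gamma$. Conversely, let $G_1$ be a smallest group, and let $I$ consist of a $\delta$ fraction of every other group. Then $b=\mathbf 1_{G_1}+\mathbf 1_I/\delta$ has $\|b\|=1$. Its mean on the cell $G_1\cup I$ is $1/(\gamma+\delta(1-\gamma))$, which tends to $1/\gamma$ as $\delta\to0$.

Theorems 5 and 6 now give part 1 and all the hardness claims.

For the remaining guarantees, let $V^*$ be the optimum in Step 1 of Algorithm 1. Both rules have finitely many weights $w_j$. By linear programming duality, there are multipliers $\lambda_j\ge0$ such that $p=\sum_j\lambda_jw_j$ satisfies

$$V^*=B\,\mathbf E[p]+\max_x\big(V(x)-\mathbf E[p\,b_x]\big).$$

Here we used $\mathbf E[w_j]=1$. By Lemma 14, we obtain $\mathrm{OPT}\le\Gamma V^*$ once we find an admissible $p'$ with $\mathbf E[p'b_\pi]\le\Gamma B\,\mathbf E[p]$ for every feasible $\pi$.

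For hidden price, take $\Gamma=K$ and $p'=Kp$. Since $p$ is a multiple of $w$ and $K\ge2$, all the requirements hold.

For hidden groups, take

$$\Gamma=\frac1\gamma+2\gamma,\qquad p'=\max\left\{\max p,\ \frac{\Gamma}{\Gamma-1}\,p\right\}.$$

This function is admissible and constant on each group, so $\mathbf E[p'b_\pi]\le B\,\mathbf E[p']$. The function $p$ attains its maximum on a group of probability at least $\gamma$. Therefore $\max p\le\mathbf E[p]/\gamma$, and

$$\mathbf E[p']\le\frac{\Gamma}{\Gamma-1}\mathbf E[p]+(1-\gamma)\max p\le\left(\frac1\gamma+\frac1{\Gamma-1}\right)\mathbf E[p]\le\Gamma\,\mathbf E[p].$$

The last step uses $\Gamma-1\ge1/(2\gamma)$. ∎

## Appendix A. Proofs of Lemmas 4 and 14

**Proof [Lemma 4]** *Law invariance implies $\kappa=1$.* On a common grid, $\mathbf E[b\mid\mathcal G]$ is the average of the rearrangements of $b$ that permute intervals within each cell. Convexity of $\|\cdot\|$ gives the claim.

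*The condition $\kappa=1$ implies law invariance.* Two step functions with the same distribution differ by a permutation of a common grid. It therefore suffices to show that swapping the values $a,a'$ of $b$ on two grid intervals $I,J$ cannot increase $\|b\|$.

Cut $I$ and $J$ into $s$ equal pieces each. For the pairs $(i,j)$ in lexicographic order, replace the values on $I_i$ and $J_j$ by their average. Every step is a conditional expectation, so the resulting function $b_s$ satisfies $\|b_s\|\le\|b\|$.

Write the value produced by step $(i,j)$ as $t_{ij}a+(1-t_{ij})a'$. Then

$$t_{ij}=\tfrac12(t_{i,j-1}+t_{i-1,j}),\qquad t_{i0}=1,\qquad t_{0j}=0.$$

Thus $t_{ij}$ is the probability that a fair coin shows $j$ heads before $i$ tails. The final coefficients are $t_{is}$ on $I_i$ and $t_{sj}$ on $J_j$. For fixed $\delta>0$, the law of large numbers gives $t_{is}\to0$ and $t_{sj}\to1$, uniformly for $i,j\le(1-\delta)s$.

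Hence $b_s$ converges pointwise and boundedly to the swapped function $b'$. For each $w\in\mathcal W$, dominated convergence gives $\mathbf E[wb']=\lim_s\mathbf E[wb_s]\le\|b\|$.

*The conditions $\kappa=1$ and $\kappa_0=1$ are equivalent.* Since $1\le\kappa_0\le\kappa$, we need only show that $\kappa>1$ implies $\kappa_0>1$. Choose a positive $b$ such that $\bar b=\mathbf E[b\mid\mathcal G]$ has $\|\bar b\|>\|b\|$. For small $\epsilon>0$, the function $b_\epsilon=(1-\epsilon)\bar b+\epsilon b$ forms a balanced pair with $\mathcal G$. Its conditional expectation is $\bar b$, and

$$\|b_\epsilon\|\le(1-\epsilon)\|\bar b\|+\epsilon\|b\|<\|\bar b\|.$$

Therefore $\kappa_0>1$. ∎

**Proof [Lemma 14]** By linearity, assume that $\pi$ is deterministic and reacts only to states. We interleave a run of $\pi$ with a run down the greedy tree.

Let $\varphi$ be the current greedy node. Let $\hat p$ be the conditional expectation of $p'$ given all states observed by either run. If $\nu_\varphi>\hat p$, advance the greedy run by one step. Otherwise, advance $\pi$ by one step. When a run requests an item that is already selected, give it the known state. Stop when $\pi$ terminates or all items are selected.

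The final set contains $A(\pi)$. By (3), it suffices to bound the expected utility of this combined policy.

A new item $e$ selected in a step of $\pi$ has marginal at most

$$\Delta(e\mid\varphi)\le c(e)\nu_\varphi\le c(e)\hat p,$$

by adaptive submodularity and exact greedy selection. Together, these steps contribute at most $\mathbf E[p'b_\pi]$.

Let $\mathcal E_\varphi\subseteq\Omega_\varphi$ be the event that the greedy run advances from $\varphi$. By adaptive submodularity, this step contributes at most $c_\varphi\nu_\varphi\Pr[\mathcal E_\varphi]$.

If the event has positive probability, then $\nu_\varphi>\max p$, because $\hat p\ge\max p$. The rule for advancing also gives $\mathbf E[p'\mathbf 1_{\mathcal E_\varphi}]\le\nu_\varphi\Pr[\mathcal E_\varphi]$. Since $p\le(1-1/\Gamma)p'$,

$$\nu_\varphi\Pr[\mathcal E_\varphi]\le\Gamma\,\mathbf E[(\nu_\varphi-p)\mathbf 1_{\mathcal E_\varphi}]\le\Gamma\,\mathbf E[(\nu_\varphi-p)\mathbf 1_{\Omega_\varphi}].$$

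The densities $\nu_\varphi$ are non-increasing along the tree, so $x_\varphi=\mathbf 1_{\{\nu_\varphi>\max p\}}$ is a plan. Multiplying by $c_\varphi$ and summing over the nodes with $x_\varphi=1$ bounds the contribution of the greedy steps by $\Gamma(V(x)-\mathbf E[p\,b_x])$. ∎
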